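# Hessian Free Single Loop Iterative Differentiation for Nonsmooth Bi-Level Problems: Sequential Convergence and the Sharp Stepsize Threshold 3/4

Claude

*Autonomous unpublished manuscript*

## Abstract

Single loop iterative differentiation (ITD) updates the upper variable, the lower variable and a Jacobian estimate once per iteration. Yu, Li and Huang proved that its iterates converge when derivatives are exact and the lower level Hessian is Lipschitz. For their stochastic Hessian free variant, they bounded the average gradient up to an error floor. We prove that bounded iterates of a stochastic Hessian free ITD method converge almost surely, at a polynomial rate, on tame (for example, semialgebraic) problems. The upper objective and the lower gradient need only be Lipschitz, so the Hessian may not exist. We also determine which polynomial stepsizes work. With lower stepsize of order $l^{-p}$ and upper stepsize of order $l^{-r}$, where $0<p\le r<1$, convergence holds on all such problems if and only if $2(1-r)<p<2r-1$. A suitable $p$ therefore exists exactly when $r>3/4$.

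## 1 Introduction

Hyperparameter selection and meta-learning lead to problems of the form

$$\min_{x\in\mathbb R^n} f(x):=F(x,y(x)),\qquad y(x)=\arg\min_{y\in\mathbb R^m}G(x,y),\tag{1}$$

where $G(x,\cdot)$ is strongly convex. ITD estimates the Jacobian of $y(\cdot)$ by differentiating a lower level solver. Its single loop form keeps a triple $(x^l,y^l,J^l)$ and advances each component by one step per iteration.

Yu et al. (2025) asked whether this sequence converges. Their Theorem 2 gives convergence, with rates, for the deterministic method ES-ITDM. It assumes that $\nabla F$ and $\nabla^2G$ are Lipschitz and that a potential function has the Kurdyka-Łojasiewicz (KL) property, which they verify for semialgebraic problems.

Two cases are left open. The first is their stochastic Hessian free method, for which their Theorem 3 has a nonvanishing error term and does not give convergence of the iterates. The second is a lower objective without a Hessian, such as the Huber loss. They name this case as a reason to avoid Hessians, but their assumptions exclude it.

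We treat both cases together, and we allow $F$ to be nonsmooth. The potential of Yu et al. contains the distance from $J^l$ to the Jacobian of $y(\cdot)$. In our setting that Jacobian may jump or fail to exist, so a different argument is needed.

### 1.1 Main Contributions

Throughout, the lower and upper stepsizes are

$$\alpha_l=\alpha(l+1)^{-p},\qquad \beta_l=\beta(l+1)^{-r},\qquad \alpha,\beta>0,\quad 0\le p\le r<1.\tag{2}$$

- **Convergence without Hessians.** For a stochastic Hessian free method with batch size one, bounded iterates converge almost surely whenever
$$\sum_l\beta_l\Big(\sqrt{\alpha_l}+\frac{\beta_l}{\alpha_l}\Big)<\infty,\qquad\text{that is,}\qquad 2(1-r)<p<2r-1.\tag{3}$$
We give rates and identify the limit (Theorem 3). For deterministic ES-ITDM, $p<2r-1$ suffices (Theorem 2).
- **Necessity.** If $p>0$ and (3) fails, even with equality, there is a semialgebraic problem on which the iterates are almost surely bounded and not convergent (Theorem 4). One obstruction is the noise in $y^l$ and the other is its lag behind $y(x^l)$. The second rules out single timescale stepsizes $p=r$, even without noise.
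- **A descent inequality for $f$.** We replace the potential function by an inequality whose error is almost independent of the length of the time interval (Theorem 1).

**Table 1.** Guarantees for ITD methods.

| Result | Regularity | Noise | Conclusion |
|---|---|---|---|
| Yu et al. (2025), Theorem 2 | $\nabla F,\nabla^2G$ Lipschitz | No | Iterates converge, with rates |
| Yu et al. (2025), Theorem 3 | $\nabla F,\nabla^2G$ Lipschitz | Yes | Gradient bound with an error floor |
| Bolte et al. (2022) | No Hessian | No | Jacobians approach a set, with $x$ fixed |
| Theorem 2 | $F,\nabla_yG$ Lipschitz | No | Bounded iterates converge if $p<2r-1$ |
| Theorems 3 and 4 | $F,\nabla_yG$ Lipschitz | Yes | Bounded iterates converge on the whole class exactly under (3) |

## 2 Related Work

**Bilevel Optimization Methods.** Bolte et al. (2022) showed that differentiating a nonsmooth contractive solver at a fixed parameter produces a conservative Jacobian in the limit. Our notion of stationarity is built on their limit set. Grazzi et al. (2024) gave rates for such derivative approximations. Suonperä & Valkonen (2026) studied single loop methods for nonsmooth bilevel problems and gave conditions under which a stationarity residual vanishes. Gaussian smoothing (Nesterov & Spokoiny, 2017) was used to estimate Jacobians by Sow et al. (2022) and Yu et al. (2025). Summability of $\beta_l^2/\alpha_l$ already appears among the sufficient conditions of Wang et al. (2017) for compositional problems.

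**Sequential Convergence Analysis.** Chen et al. (2023) used the KL property for a deterministic double loop bilevel method. For smooth single level problems, Dereich & Kassing (2021) and Qiu et al. (2024) proved almost sure convergence for $r>2/3$. For nonsmooth tame single level problems, Davis et al. (2020) showed that accumulation points are stationary. Lai & Song (2025) and Chzhen & Schechtman (2026) proved convergence of the subgradient method with steps of order $1/l$, using stratifications. We know of no earlier theorem on convergence of the iterates of stochastic single loop ITD for nonsmooth problems.

Several ideas in our proofs have earlier sources. Lipschitz vector fields adapted to a singular set go back to Mostowski (1985) and Parusiński (1994). We construct ours with the selection theorem of Fefferman & Shvartsman (2018). The dyadic estimate is that of Young (1936), and the rescaling argument is in the style of Simon (1997). Divergence by circling appears in Dereich & Kassing (2022) for a diffusion with a prescribed gradient-like drift. In our examples the algorithm itself creates the rotation.

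## 3 Notation and Preliminaries

Norms are Euclidean for vectors and Frobenius for matrices. We write $z=(x,y)$, $z(x)=(x,y(x))$ and $g=\nabla_yG$. For a locally Lipschitz map $\Phi$, the Clarke subdifferential or Clarke Jacobian is $\partial\Phi$, and

$$\partial_\delta\Phi(z):=\operatorname{conv}\bigcup_{\|z'-z\|\le\delta}\partial\Phi(z').$$

For a path $X$ we write $X_{s,t}=X_t-X_s$.

Fix a polynomially bounded o-minimal expansion of the real field (van den Dries & Miller, 1996). A map is *tame* if its restriction to every ball is definable in this structure. Semialgebraic maps are tame. With the globally subanalytic structure, so are all compositions of real analytic maps, absolute values and maxima.

**Assumption 1.**

(i) $F$ is locally Lipschitz.

(ii) $G(x,\cdot)$ is differentiable and $\mu$-strongly convex for every $x$, and $g$ is $L_g$-Lipschitz in $z$.

(iii) $F$ and $g$ are tame.

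Under this assumption $y(\cdot)$ is Lipschitz, and $f$ is tame and locally Lipschitz. Every $V=[B,A]\in\partial g(z)$ has a symmetric $y$-block $A$ with $\mu I\preceq A\preceq L_gI$.

The maps $J\mapsto J-(B+AJ)/L_g$, for $[B,A]\in\partial g(z(x))$, are uniform contractions of $\mathbb R^{m\times n}$. Exactly one nonempty compact set equals the union of its images under them. Let $\mathcal J(x)$ be the convex hull of that set, and put

$$D_f(x):=\operatorname{conv}\{w_x+J^Tw_y:\ J\in\mathcal J(x),\ (w_x,w_y)\in\partial F(z(x))\}.$$

We call $x$ *stationary* if $0\in D_f(x)$. By Bolte et al. (2022), $D_f$ is a conservative gradient of $f$, so it contains $\partial f$ and equals $\{\nabla f\}$ almost everywhere. If $F$ and $g$ are $C^1$ near $z(x)$, then $\mathcal J(x)=\{Dy(x)\}$ and stationarity means $\nabla f(x)=0$.

Finally, $f$ has *KL exponent* $\theta$ at $x^*$ if, for some $c>0$, every limiting subgradient at a nearby point $x$ with $f(x)>f(x^*)$ has norm at least $c(f(x)-f(x^*))^\theta$.

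## 4 Single Loop ITD for the Deterministic Problem

The first method is ES-ITDM of Yu et al. (2025), run with generalized derivatives and the stepsizes (2). If $p=0$, we require $\alpha\le1/L_g$.

**Algorithm 1.** Given $(x^0,y^0,J^0)$, for $l=0,1,\dots$ set

$$\begin{aligned}
y^{l+1}&=y^l-\alpha_lg(x^l,y^l),\\
J^{l+1}&=J^l-\alpha_l(B^l+A^lJ^l),&&[B^l,A^l]\in\partial g(x^l,y^l),\\
x^{l+1}&=x^l-\beta_l\big(w^l_x+(J^{l+1})^Tw^l_y\big),&&w^l\in\partial F(x^l,y^{l+1}).
\end{aligned}$$

## 5 Hessian Free Single Loop ITD for the Stochastic Problem

Now the problem is accessed through measurable sample oracles $g(z;\eta)$ and $W(z;\xi)$.

**Assumption 2.** We have $\mathbb Eg(z;\eta)=g(z)$ and $\mathbb EW(z;\xi)\in\partial F(z)$. For every $q\ge2$, the moment $\mathbb E\|W(z;\xi)\|^q$ is locally bounded in $z$, the moment $\mathbb E\|g(0;\eta)\|^q$ is finite, and

$$\mathbb E\|g(z;\eta)-g(z';\eta)\|^q\le C_q\|z-z'\|^q.$$

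**Algorithm 2.** Given $(x^0,y^0,J^0)$ and radii $0<\nu_l\le\beta_l$, for $l=0,1,\dots$ draw independent samples $\eta^l,\tilde\eta^l,\xi^l$ and $u^l\sim\mathcal N(0,I_n)$, and set

$$\begin{aligned}
y^{l+1}&=y^l-\alpha_lg(x^l,y^l;\eta^l),\\
J^{l+1}&=J^l-\alpha_l\,\frac{g(x^l+\nu_lu^l,\ y^l+\nu_lJ^lu^l;\tilde\eta^l)-g(x^l,y^l;\tilde\eta^l)}{\nu_l}\,(u^l)^T,\\
x^{l+1}&=x^l-\beta_l\,[I,(J^{l+1})^T]\,W(x^l,y^{l+1};\xi^l).
\end{aligned}$$

This modifies the Hessian free method of Yu et al., which perturbs $x$ and $y$ separately. We perturb them together, along $(u^l,J^lu^l)$. Near a kink, this makes the two blocks of the averaged derivative come from the same generalized Jacobians.

## 6 Convergence Analysis

Proofs are in Appendix B.

### 6.1 Convergence Analysis for Algorithm 1

The matrix $J^l$ need not be close to any one Jacobian. It is accurate, however, in every direction that all nearby Jacobians of $g$ nearly annihilate. The following definition records this property.

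**Definition 1.** Fix $R,\Lambda\ge1$ and let $0<\delta\le1$. A vector $d$ with $\|d\|\le\Lambda$ is a *$\delta$-hypergradient* at $x$ if some $w\in\partial_\delta F(z(x))$ satisfies

$$|\langle d,e_x\rangle-\langle w,e\rangle|\le\Lambda\Big(\max_{V\in\partial_\delta g(z(x))}\|Ve\|+\delta\|e\|\Big)\quad\text{for all }e=(e_x,e_y)\in\mathbb R^{n+m}.$$

A continuous path $X$ on a compact interval, with $\|X_t\|\le R$, is a *$\delta$-trajectory* if there is a measurable choice of $\delta$-hypergradients $d(t)$ at $X_t$ such that

$$\|X_{s,t}+Y_{s,t}\|^2\le\delta(t-s)\quad\text{for all }s<t,\qquad Y_{s,t}:=\int_s^td(u)\,du.$$

**Theorem 1.** *Let Assumption 1 hold, and fix $R,\Lambda$ and $\iota\in(0,1)$. There is $C_0\ge1$ such that, for every $\delta\in(0,1]$, every $\delta$-trajectory satisfies*

$$E(s,t):=f(X_t)-f(X_s)+\frac{\|X_t-X_s\|^2}{2(t-s)}\le C_0\,\omega(t-s)\qquad(s<t),$$

*where $\omega(\tau):=\delta^{1-\iota}\max\{\tau,\delta\}^\iota$.*

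**Theorem 2.** *Let Assumption 1 hold, let $0\le p<2r-1$, and put $\psi=r-p$. If the sequence $\{x^l\}$ of Algorithm 1 is bounded, then the following statements hold.*

*(i) $(x^l,y^l)\to(x^*,y(x^*))$ for a stationary point $x^*$, and $\operatorname{dist}(J^l,\mathcal J(x^*))\to0$.*

*(ii) There is $\vartheta\in[\frac12,1)$, depending only on the problem and $x^*$, such that for every $b<\min\{\psi,\frac{1-r}{2\vartheta-1}\}$,*

$$|f(x^l)-f(x^*)|=O(l^{-b}),\qquad\|x^l-x^*\|+\|y^l-y(x^*)\|=O\big(l^{-(b+r-1)/2}\big).$$

*Here $1/0=\infty$, and the minimum exceeds $1-r$.*

*(iii) If $x^*$ is a strict local minimizer at which $f$ has KL exponent $\theta\in[\frac12,1)$, one can take $\vartheta=\theta$.*

*(iv) If $g$ has a Lipschitz derivative near $z(x^*)$, then also $\|J^l-Dy(x^*)\|=O(l^{-(b+r-1)/2})$.*

### 6.2 Convergence Analysis for Algorithm 2

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $2(1-r)<p<2r-1$. Almost surely on the event that $\{x^l\}$ is bounded, Algorithm 2 satisfies (i)–(iv) of Theorem 2 with $\psi=\min\{p/2,\ r-p\}$.*

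**Theorem 4.** *Let $0<p\le r<1$ and $\alpha,\beta>0$.*

*(i) If $p\ge2r-1$, there are a problem with exact oracles and an initial point for which both algorithms generate the same bounded sequence, whose upper variable does not converge.*

*(ii) If $p<2r-1$ and $p\le2(1-r)$, there are a problem and an initial point for which the iterates of Algorithm 2 are almost surely bounded and $\{x^l\}$ almost surely does not converge.*

*Both problems satisfy Assumptions 1 and 2. In both, $F$ is semialgebraic, $G$ is quadratic and $f$ is level-bounded.*

**Remark 1.** The choice $p=2r/3$ satisfies (3) for every $r>3/4$ and gives $\psi=r/3$. If $\vartheta>\frac12$, taking $r=3/(2+2\vartheta)$ yields every exponent below $1/(2+2\vartheta)$ for the values, and every exponent below $(1-\vartheta)/(2+2\vartheta)$ for the iterates.

**Remark 2.** Weight decay makes boundedness automatic in Theorem 3. Suppose $W=W_0+(\lambda x,0)$, where $\lambda>0$ and the moments of $W_0$ are bounded uniformly in $z$. Step 2 of Lemma 7 bounds $J^l$ without any assumption on $x^l$. Hence $x^{l+1}=(1-\lambda\beta_l)x^l+O(\beta_l)-\beta_l\varepsilon^l$, where $\sum\beta_l\varepsilon^l$ is a convergent martingale, and $\{x^l\}$ is almost surely bounded.

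**Remark 3.** Compared with Yu et al. (2025), we assume tameness in place of the KL property of a potential, and higher noise moments. We also let $\beta_l$ decay, so their linear rate for smooth noiseless problems is not a special case. Theorem 4 concerns the whole class in Assumption 1, and smoother subclasses may allow more stepsizes. We do not claim that the rates are optimal.

## 7 Conclusions

Bounded iterates of single loop ITD converge on tame bilevel problems even when the oracles are noisy and no Hessian exists. Among the polynomial stepsizes (2) with $p>0$, condition (3) is exactly what is required. The sharp condition under intermediate smoothness and the optimal rates remain open.

## A Additional Preliminaries

We use the standard properties of definable sets in van den Dries & Miller (1996): closure under first order formulas, the monotonicity theorem, $C^1$ cell decomposition, definable choice, and the uniform bound on the number of components in a definable family. Polynomial boundedness means that definable functions of one variable grow at most polynomially at infinity. It implies that a bounded definable $\phi:(0,1)\to\mathbb R$ satisfies $\phi(a)=\phi(0+)+O(a^\kappa)$ for some $\kappa>0$.

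**Fact 1** (Fefferman & Shvartsman, 2018, Theorem 1.1). Assign a nonempty compact convex set $\mathcal C(z)\subset\mathbb R^k$ to each point $z$ of a metric space. If every subset of at most $2^k$ points admits an $L$-Lipschitz selection, then the whole space admits a $C_kL$-Lipschitz selection.

**Fact 2** (Marker & Steinhorn, 1994). All types over $\mathbb R$ are definable. Explicitly, if $S$ is definable, $(\lambda_k)$ is a sequence of real parameter vectors and $\mathcal U$ is an ultrafilter on $\mathbb N$, then $\{u:(\lambda_k,u)\in S\text{ for }\mathcal U\text{-almost all }k\}$ is definable.

**Fact 3** (Davis et al., 2020, Theorem 5.8). Let $\Phi$ be locally Lipschitz and definable, and let $z(s)$ be a definable curve. For all but finitely many $s$, we have $(\Phi\circ z)'(s)=Vz'(s)$ for every $V\in\partial\Phi(z(s))$.

The cited theorem gives this for almost every $s$, one row at a time. The exceptional set is definable and therefore finite.

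**Fact 4** (Burkholder's inequality). If martingale differences $\varepsilon^k$ are bounded in $L^q$, with $q\ge2$, and the $c_k$ are deterministic, then $\|\sum c_k\varepsilon^k\|_{L^q}\le C_q(\sum c_k^2)^{1/2}$.

**Fact 5** (Chung's lemma). Let $a_l\ge0$, $b\ge0$ and $c>0$. If $c\alpha_l\le1$ and $a_{l+1}\le(1-c\alpha_l)a_l+(C+o(1))\alpha_ll^{-b}$ for large $l$, then $\limsup l^ba_l\le C/c$.

This follows on multiplying by $(l+1)^b$, since $1/l=o(\alpha_l)$.

We write $a_l=\tilde O(b_l)$ if $a_l=O(l^\kappa b_l)$ for every $\kappa>0$. Constants $c,C$ may change from line to line.

## B Proofs for the Results in Section 6

### B.1 Proof of Theorem 1

Let $K\subset\mathbb R^{n+m}$ be a closed ball containing the unit neighborhood of $\{z(x):\|x\|\le R\}$, and let $N=2^{n+m}$. Consider a point $\gamma=(x_0,a)\in\mathbb R^{n+1}$, a vector $(v,v_0)\in\mathbb R^{n+1}$ and $L\ge0$. For $z=(x,y)\in K$, let $\mathcal C(z)$ be the compact convex set of all $e=(e_x,e_y)$ such that

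$$\begin{gathered}
\|e\|\le L,\qquad\|e_x-v\|\le L\|x-x_0\|,\\
|\langle w,e\rangle-v_0|\le L|F(z)-a|\ \ \forall w\in\partial F(z),\qquad\|Ve\|\le L\|g(z)\|\ \ \forall V\in\partial g(z).
\end{gathered}\tag{4}$$

Call $(v,v_0)$ *$L$-admissible at $\gamma$* if, for any $z_1,\dots,z_N\in K$, there are $e_i\in\mathcal C(z_i)$ with $\|e_i-e_j\|\le L\|z_i-z_j\|$ for all $i,j$.

This condition is definable in $(\gamma,v,v_0,L)$ and monotone in $L$. Adding two admissible vectors adds their constants, and multiplying a vector by $\lambda$ multiplies its constant by $|\lambda|$.

**Lemma 1.** *Let $\phi_1,\dots,\phi_k$ be definable real functions of a parameter $\lambda$ and of $s\in(0,1)$. There is $C$ such that, for every $\lambda$, all the inequalities $|\partial_s\phi_i|\le C|\phi_i|$ hold on a common nonempty open interval.*

*Proof.* Suppose not. Then for every $C$ there is $\lambda$ for which the sets

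$$\{s:\ \phi_i(\lambda,\cdot)\text{ is }C^1\text{ near }s,\ \ |\partial_s\phi_i|>C|\phi_i|>0\},\qquad i=1,\dots,k,$$

cover all but finitely many points of $(0,1)$. Their numbers of components are bounded independently of $(C,\lambda)$. So one of them contains a closed interval of a fixed length $\ell>0$.

On that interval, $\partial_s\log|\phi_i|$ has constant sign and absolute value above $C$. The values of $|\phi_i|$ at the endpoints therefore differ by a factor of at least $e^{C\ell}$. By definable choice, this factor can be taken to be a definable function of $C$. This contradicts polynomial boundedness. ∎

**Lemma 2.** *For a definable family of curves $\gamma_\lambda:(0,1)\to\mathbb R^{n+1}$, there is $L$ such that, for every $\lambda$, the derivative $\gamma_\lambda'(s)$ exists and is $L$-admissible at $\gamma_\lambda(s)$ for some $s$.*

*Proof.* Write $\gamma_\lambda=(x_0,a)$, and consider the definable set of pairs $(\lambda,L)$ for which no such $s$ exists. For these pairs, choose definably points $z_i=(x_i,y_i)\in K$, $i\le N$, depending on $(\lambda,L,s)$, that witness the failure of admissibility. Where $\gamma_\lambda'$ does not exist, use the center of $K$.

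Apply Lemma 1, with parameter $(\lambda,L)$, to the coordinates of

$$\gamma_\lambda,\quad z_i,\quad z_i-z_j,\quad x_i-x_0,\quad F(z_i)-a,\quad g(z_i).$$

In the resulting interval, pick $s$ outside the exceptional sets of Fact 3. The vectors $e_i=\partial_sz_i$ then satisfy (4) and the pairwise Lipschitz condition for $(v,v_0)=\gamma_\lambda'(s)$, with the constant $L_0=C\max\{1,\max_K\|z\|\}$. Since the $z_i$ witness failure, $L<L_0$. Hence $L_0$ works for every $\lambda$. ∎

Fix a nonprincipal ultrafilter $\mathcal U$ and affine maps $\phi_k$ of $\mathbb R^{n+1}$. Call a vector $\mathbf v$ *good at $\gamma$* if, for some $L$, the vector $D\phi_k\mathbf v$ is $L$-admissible at $\phi_k(\gamma)$ for $\mathcal U$-almost all $k$.

**Lemma 3.** *There is a finite partition of $\mathbb R^{n+1}$ into embedded $C^1$ manifolds all of whose tangent vectors are good.*

*Proof.* The good vectors at a point form a linear space, and goodness is definable by Fact 2. We partition an arbitrary definable set by induction on its dimension, the case of dimension zero being trivial. By cell decomposition, it suffices to treat $\chi(O)$, where $O\subset\mathbb R^j$ is open and $\chi$ is a definable $C^1$ embedding.

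Let $O_i$ be the set of $u\in O$ such that $\partial_i\chi(u)$ is not good at $\chi(u)$. We claim that $O_i$ has empty interior. Otherwise, a segment in the $i$th direction gives a definable $C^1$ curve $\gamma:[0,1]\to\mathbb R^{n+1}$ whose velocity is nowhere good.

For an affine map $\phi$, let $S(\phi,L)$ be the set of $s$ at which $(\phi\circ\gamma)'(s)$ is not $L$-admissible at $\phi(\gamma(s))$. These sets have at most $n_0$ components, for some $n_0\ge1$ independent of $(\phi,L)$. Apply Lemma 2 to the curves $s\mapsto\phi(\gamma((i'+s)/n_0))$, $0\le i'<n_0$. It gives $L$ such that no $S(\phi,L)$ contains an interval $(i'/n_0,(i'+1)/n_0)$.

For $\mathcal U$-almost all $k$, however, $S(\phi_k,L)$ contains all the points $0,1/n_0,\dots,1$. It then has at least $n_0+1$ components, a contradiction. This proves the claim.

Remove the closure of $\bigcup_iO_i$ from $O$. The image of what remains is a manifold of the required kind. The removed part has dimension below $j$, so the induction applies to it. ∎

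**Lemma 4.** *Let $X$ be a $\delta$-trajectory, $\tau=t-s\ge\delta$ and $M\ge1$. Suppose that $E(s',t')\le M\omega(t'-s')$ on all subintervals of $[s,t]$. Put $\Delta=M\omega(\tau)+|f(X_t)-f(X_s)|$. Then $\|Y_{s,t}\|\le C\sqrt{\tau\Delta}$. Moreover, if $(v,v_0)$ is $L$-admissible at $(x_0,a)$, then*

$$|v_0\tau-\langle v,Y_{s,t}\rangle|\le CL\Big(\tau\Delta+\|X_s-x_0\|\sqrt{\tau\Delta}+\tau|f(X_s)-a|\Big).\tag{5}$$

*The constant $C$ depends only on the problem and on $R,\Lambda,\iota$.*

*Proof.* Fact 1 gives a $CL$-Lipschitz selection $e(z)\in\mathcal C(z)$ on $K$. Put $\hat e(x)=e_x(z(x))$, which is also $CL$-Lipschitz.

If $\|z'-z(x)\|\le\delta$, then $\|g(z')\|\le C\delta$, $|F(z')-f(x)|\le C\delta$ and $\|e(z')-e(z(x))\|\le CL\delta$. Use (4) at these points $z'$, and use Definition 1 with the vector $e(z(x))$. Every $\delta$-hypergradient $d$ at $x$ then satisfies

$$|\langle d,\hat e(x)\rangle-v_0|\le L|f(x)-a|+CL\delta.$$

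The hypothesis on $[s,u]$ and on $[u,t]$ gives $|f(X_u)-f(X_s)|\le\Delta$. Since also $\delta\le\Delta$,

$$\Big|\int_s^t\langle d(u),\hat e(X_u)\rangle\,du-v_0\tau\Big|\le CL\tau\big(\Delta+|f(X_s)-a|\big).\tag{6}$$

Let $\mathcal D_j$ be the partition of $[s,t]$ into $2^j$ equal intervals, and let $j_*$ be the largest $j$ with $2^{-j}\tau\ge\delta$. For $j\le j_*$ we have $\delta\le\omega(2^{-j}\tau)=2^{-j\iota}\omega(\tau)$. Sum the hypothesis over $\mathcal D_j$. The values of $f$ telescope, and together with Definition 1 we get

$$\sum_{I\in\mathcal D_j}\|X_I\|^2\le2^{1-j\iota}\tau\Delta,\qquad\sum_{I\in\mathcal D_j}\|X_I+Y_I\|^2\le\delta\tau\le2^{-j\iota}\tau\Delta,$$

where $X_I,Y_I$ are the increments over $I$. The case $j=0$ bounds $Y_{s,t}$.

Let $S_j=\sum_{I\in\mathcal D_j}\langle\hat e(X_{\min I}),Y_I\rangle$. If $I^-,I^+$ are the two halves of $I$, the Cauchy-Schwarz inequality gives

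$$|S_{j+1}-S_j|\le CL\sum_{I\in\mathcal D_j}\|X_{I^-}\|\,\|Y_{I^+}\|\le CL2^{-j\iota}\tau\Delta\qquad(j<j_*).$$

On each interval of $\mathcal D_{j_*}$, the path $X$ oscillates by at most $C\delta$. So $S_{j_*}$ differs from the integral in (6) by at most $CL\delta\tau$. Summing over $j$, the integral is within $CL\tau\Delta$ of $S_0=\langle\hat e(X_s),Y_{s,t}\rangle$. Finally, $\|\hat e(X_s)-v\|\le L\|X_s-x_0\|$ by (4). This proves (5). ∎

*Proof of Theorem 1.*

**Step 1: rescaling.** Since $\|X_{s,t}\|\le\Lambda(t-s)+\sqrt{\delta(t-s)}$, we always have $E(s,t)\le C\max\{t-s,\delta\}$.

Suppose the theorem fails. Then there are $\delta_k$-trajectories $X^k$ with $M_k:=\sup E(s,t)/\omega(t-s)\to\infty$. By the preceding bound and continuity, for large $k$ the supremum is attained on an interval whose length $\tau_k$ satisfies $\tau_k/\delta_k\to\infty$. Translate this interval to $[0,\tau_k]$. For $t\in[0,1]$ define

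$$c_k=M_k\omega(\tau_k)+\frac{\|X^k_{0,\tau_k}\|^2}{\tau_k},\quad\rho_k=\sqrt{c_k\tau_k},\quad U^k_t=\frac{X^k_{0,\tau_kt}}{\rho_k},\quad h^k_t=\frac{f(X^k_{\tau_kt})-f(X^k_0)}{c_k}.$$

Then $\|U^k_1\|\le1$ and $h^k_1=1-\frac32\|U_1^k\|^2$. Also,

$$h^k_{s,t}+\frac{\|U^k_{s,t}\|^2}{2(t-s)}\le\max\{t-s,\delta_k/\tau_k\}^\iota\le1.$$

Hence $-\frac32\le h^k\le1$, and $U^k$ is uniformly bounded. Let $\Gamma_t=(U_t,h_t)$ be the pointwise limit along $\mathcal U$. It satisfies $\Gamma_0=0$, $\|U_1\|\le1$ and

$$h_{s,t}\le(t-s)^\iota,\qquad\|U_{s,t}\|^2\le7(t-s),\qquad h_1=1-\tfrac32\|U_1\|^2.\tag{7}$$

Take $\phi_k(u,h)=(X^k_0+\rho_ku,\ f(X_0^k)+c_kh)$ in Lemma 3. Let $(v,v_0)$ be good at $\Gamma_s$ with constant $L$, and let $t>s$. Apply (5) on $[\tau_ks,\tau_kt]$, with $M=M_k$, to the vector $(\rho_kv,c_kv_0)$ at $\phi_k(\Gamma_s)$. Divide by $\rho_k^2$ and pass to the limit. The difference between $X$ and $-Y$ disappears, because $\delta_k\tau_k/\rho_k^2\le1/M_k$. We obtain

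$$|v_0(t-s)+\langle v,U_{s,t}\rangle|\le CL(t-s)\big((t-s)^\iota+|h_{s,t}|\big).\tag{8}$$

**Step 2: a tangent direction.** Put

$$\Phi(t)=h_t+2\langle U_1,U_t\rangle-\big(\|U_1\|^2+\tfrac14\big)t.$$

By (7), $\Phi(0)=0$, $\Phi(1)\ge\frac14$, and $\Phi(t)-\Phi(s)\le C(t-s)^{\min\{\iota,1/2\}}$ for $s<t$. For $a\in(0,\frac14)$, let $T_a=\inf\{t:\Phi(t)\ge a\}$. The one-sided bound, applied on each side of $T_a$, gives $\Phi(T_a)=a$. Thus $a\mapsto T_a$ is strictly increasing.

One manifold $S$ of Lemma 3 contains $\Gamma_{T_a}$ for uncountably many $a$. An uncountable set of reals contains a point that is a limit of its elements from the right. So among these times there are $s$ and $t_j\downarrow s$ with $\Gamma_s,\Gamma_{t_j}\in S$ and $\Phi(t_j)>\Phi(s)$. The one-sided bound forces $\Phi(t_j)\to\Phi(s)$, hence $\Gamma_{t_j}\to\Gamma_s$.

Let $\ell_j=\|\Gamma_{s,t_j}\|$. The inequality $\Phi(t_j)>\Phi(s)$ gives $t_j-s\le12\ell_j$. Along a subsequence, $(t_j-s)/\ell_j\to\lambda\ge0$, and $\Gamma_{s,t_j}/\ell_j$ tends to a unit vector $(v,v_0)$. This vector is tangent to $S$ at $\Gamma_s$, so it is good. It also satisfies

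$$v_0+2\langle U_1,v\rangle-\lambda\|U_1\|^2\ge\lambda/4.\tag{9}$$

**Step 3: contradiction.** At $t=t_j$, the right side of (8) is $o(t_j-s)$. If $v=0$, this gives $v_0=0$, which is impossible for a unit vector. So $v\ne0$.

Dividing (8) by $\ell_j$ now gives $\lambda v_0+\|v\|^2=0$. Hence $\lambda>0$, and the left side of (9) equals $-\|v-\lambda U_1\|^2/\lambda\le0$. This contradicts (9). ∎

### B.2 Convergence of trajectories

The next lemma plays the role of the KL inequality.

**Lemma 5.** *Let $\mathcal B\subset\{\|x\|\le R\}$ be a closed ball and let $f^*\in\mathbb R$. There are $\vartheta\in[\frac12,1)$ and $L,C,a_0>0$ with the following property. If $x\in\mathcal B$ and $a:=f(x)-f^*\in(0,a_0)$, then some $(v,a)$ with $\|v\|\le Ca^{1-\vartheta}$ is $L$-admissible at $(x,f(x))$.*

*If $f(x)-f^*\ge c\|x-x^*\|^{1/(1-\theta)}$ on $\mathcal B$, with $\theta\in[\frac12,1)$, one can take $\vartheta=\theta$.*

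*Proof.* Since $f(\mathcal B)$ is an interval, we may assume that every small $a>0$ occurs. Define

$$\mathsf m(x,L)=\min\big\{1,\ \inf\{\|v\|:(v,f(x)-f^*)\text{ is }L\text{-admissible at }(x,f(x))\}\big\}.$$

Choose $x_L(a)\in\mathcal B$ on the level set $\{f=f^*+a\}$, definably in $(a,L)$, so that $\mathsf m(x_L(a),L)$ is at least half the supremum of $\mathsf m(\cdot,L)$ over that level set in $\mathcal B$.

Apply Lemma 2 to the curves $s\mapsto\big(x_L((1+s)a),\ f^*+(1+s)a\big)$, with parameters $(a,L)$. Let $L_0$ be the resulting constant and fix $L=2L_0$. Multiplying the admissible velocity by $1+s$, we find arbitrarily small $a$ for which $(ax_L'(a),a)$ is $L$-admissible at $(x_L(a),f^*+a)$. By definability, this holds for all small $a$. Thus $\mathsf m(x,L)\le2a\|x_L'(a)\|$ on the whole level set.

The curve $x_L$ is bounded and definable, so $x_L(a)=x_L(0+)+O(a^{1-\vartheta})$ for some $\vartheta\in[\frac12,1)$. Under the growth condition this holds with $\vartheta=\theta$. Each coordinate of $x_L'$ is monotone and of constant sign near $0$. Comparing it with the increments of $x_L$ over $[a/2,a]$ and $[a,2a]$ gives $a\|x_L'(a)\|=O(a^{1-\vartheta})$. This is below $1$ for small $a$, which proves the lemma. ∎

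**Lemma 6.** *Let $\sigma_0>1$. Suppose that, for every $\sigma\in(0,\sigma_0)$ and all large $T$, the restriction of $X$ to $[T,2T]$ is a $T^{-\sigma}$-trajectory, with fixed $R,\Lambda$. Then $X_t$ converges to a point $x^*$. There is $\vartheta\in[\frac12,1)$, depending only on the problem and $x^*$, such that*

$$|f(X_t)-f(x^*)|=O(t^{-\sigma}),\qquad\|X_t-x^*\|=O(t^{-(\sigma-1)/2})$$

*for every $\sigma<\min\{\sigma_0,1/(2\vartheta-1)\}$. In the situation of Theorem 2(iii), one can take $\vartheta=\theta$.*

*Proof.* Fix any $1<\sigma_1<\sigma_2<\sigma_0$. Apply Theorem 1 on $[s,2s]$ with $\delta=s^{-\sigma_2}$ and $\iota$ small. For large $s$ it gives

$$E(s,t)\le C_0\omega(s)\le s^{-\sigma_1}\qquad(s<t\le2s).\tag{10}$$

Summing over dyadic intervals gives $f(X_t)\le f(X_s)+Cs^{-\sigma_1}$ for all $t\ge s$. So $f(X_t)$ has a limit $f^*$, and $h(t):=f(X_t)-f^*\ge-Ct^{-\sigma_1}$.

Take $\vartheta$ from Lemma 5 with $\mathcal B=\{\|x\|\le R\}$, and let $1<\sigma<\min\{\sigma_1,1/(2\vartheta-1)\}$. Set $\tau(s)=s^{\sigma(2\vartheta-1)}$, so that $1\le\tau=o(s)$.

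Suppose that $s$ is large and $a:=h(s)\ge s^{-\sigma}$. Apply Lemma 4 on $[s,s+\tau]$, with $M=C_0$, to the vector given by Lemma 5 at $(X_s,f(X_s))$. This gives

$$a\tau\le Ca^{1-\vartheta}\sqrt{\tau\Delta}+C\tau\Delta,\qquad\text{so}\qquad\Delta\ge c\min\{a^{2\vartheta}\tau,\ a\}=ca.$$

By (10), $\Delta\le3s^{-\sigma_1}+h(s)-h(s+\tau)$. Therefore $h(s+\tau)\le(1-c/2)h(s)$. If instead $h(s)<s^{-\sigma}$, then (10) gives $h(s+\tau)\le s^{-\sigma}+s^{-\sigma_1}$.

Along the grid $s_{j+1}=s_j+\tau(s_j)$, the two cases show that $s_{j+1}^\sigma h(s_{j+1})\le\max\{s_j^\sigma h(s_j),2\}$ for large $j$. Using (10) between grid points, we get $|h(t)|=O(t^{-\sigma})$.

Now (10) gives $\|X_{s,t}\|^2=O(s^{1-\sigma})$ for $s\le t\le2s$. Summing over dyadic intervals proves convergence and the rate. Once $x^*$ is known, repeat the argument on the tail of the path, with $R=\|x^*\|+1$ and a small ball $\mathcal B$ centered at $x^*$. Then $\vartheta$ depends only on the problem and $x^*$.

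It remains to derive the growth condition of Lemma 5 at a strict local minimizer with KL exponent $\theta$. On a punctured neighborhood of $x^*$, all limiting subgradients of $\varphi=(f-f(x^*))^{1-\theta}$ have norm at least some $c>0$. Suppose that $\varphi(x)<\frac c2\|x-x^*\|$ for some $x$ close to $x^*$. Ekeland's principle then gives $x'$ with $\|x'-x\|<\|x-x^*\|$ at which $\varphi$ has a limiting subgradient of norm at most $c/2$. Since $x'\ne x^*$, this is impossible. ∎

### B.3 Proofs of Theorems 2 and 3

We treat both algorithms together, each with its own $\psi$. In both cases $1-r<\psi\le r$. For Algorithm 1, all noise terms below are zero and $V^l=[B^l,A^l]$ is the matrix used by the method. Write $z^l=(x^l,y^l)$.

**Lemma 7.** *Almost surely on the event $\{\sup\|x^l\|\le R\}$, the sequences $y^l$ and $J^l$ are bounded, and*

$$\|x^{l+1}-x^l\|=\tilde O(\beta_l),\qquad\|y^l-y(x^l)\|=\tilde O(l^{-\psi}).$$

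*Moreover, let $0<\psi'<\psi$ and $\delta_l=l^{-\psi'}$. For all large $l$ and all $e=(e_x,e_y)$,*

$$\|J^{l+1}e_x-e_y\|\le\frac1\mu\max_{V\in\partial_{\delta_l}g(z(x^l))}\|Ve\|+\delta_l\|e\|.\tag{11}$$

*Proof.* **Step 1: the mean of the finite difference.** Let $g_\kappa$ be a mollification of $g$ at radius $\kappa$, and put $P_l=\binom I{J^l}$. Gaussian integration by parts gives

$$\nu_l^{-1}\,\mathbb E_u\big[(g_\kappa(z^l+\nu_lP_lu)-g_\kappa(z^l))u^T\big]=\mathbb E_u\big[Dg_\kappa(z^l+\nu_lP_lu)\big]P_l.$$

Let $V^l=[B^l,A^l]$ be a limit point of the expectation on the right as $\kappa\to0$. These matrices are uniformly bounded, and $\mu I\preceq A^l\preceq L_gI$. Since $Dg_\kappa(z)\in\partial_\kappa g(z)$, for every $\rho>0$ we have

$$\operatorname{dist}\big(V^l,\partial_\rho g(z^l)\big)\le C\,\mathbb P_u\big(\nu_l\|P_lu\|\ge\rho\big).\tag{12}$$

The updates therefore take the form

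$$y^{l+1}=y^l-\alpha_l(g(z^l)+\varepsilon_y^l),\qquad J^{l+1}=J^l-\alpha_l(B^l+A^lJ^l+\varepsilon_J^l).$$

Here $\varepsilon_y^l,\varepsilon_J^l$ are martingale differences. Their conditional $q$th moments are at most $C_q(1+\|z^l\|)^q$ and $C_q(1+\|J^l\|)^q$, respectively.

**Step 2: boundedness.** We have $\langle J,B^l+A^lJ\rangle\ge\mu\|J\|^2-C\|J\|$. For $q\ge2$ and large $l$, a second order expansion of $\|\cdot\|^q$ gives

$$\mathbb E\|J^{l+1}\|^q\le(1-\mu\alpha_l)\,\mathbb E\|J^l\|^q+C_q\alpha_l.$$

So all moments of $J^l$ and $\varepsilon_J^l$ are bounded. The same argument applies to $y^l$ until $\|x^l\|$ first exceeds $R$, because $\langle y,g(x,y)\rangle\ge\mu\|y\|^2-\|g(x,0)\|\|y\|$. Set $\varepsilon_y^l=0$ from that time on. This changes nothing on the event under study.

For each of the two noises, define $Z^0=0$ and $Z^{l+1}=(1-\alpha_l)Z^l-\alpha_l\varepsilon^l$. The squared weights in $Z^l$ sum to $O(\alpha_l)$ by Fact 5. Fact 4 and the Borel-Cantelli lemma give

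$$\|Z^l\|_{L^q}=O(\sqrt{\alpha_l}),\qquad\|Z^l\|=\tilde O(\sqrt{\alpha_l})\quad\text{almost surely}.\tag{13}$$

The sequences $\bar y^l=y^l-Z_y^l$ and $\bar J^l=J^l-Z_J^l$ satisfy

$$\begin{aligned}
\bar y^{l+1}&=\bar y^l-\alpha_lg(x^l,\bar y^l)+O(\alpha_l\|Z_y^l\|),\\
\bar J^{l+1}&=\bar J^l-\alpha_l(B^l+A^l\bar J^l)+O(\alpha_l\|Z_J^l\|).
\end{aligned}\tag{14}$$

Once $\alpha_l\le1/L_g$, both unperturbed maps are $(1-\mu\alpha_l)$-contractions. Fact 5 shows that $\bar y^l$ and $\bar J^l$ are bounded, and hence so are $y^l$ and $J^l$. The bounds on $J^l$ did not use boundedness of $x^l$.

**Step 3: tracking $y(x^l)$.** Write

$$x^{l+1}=x^l-\beta_l(d^l+\varepsilon_x^l),\qquad d^l=w_x^l+(J^{l+1})^Tw_y^l,\qquad w^l\in\partial F(x^l,y^{l+1}),$$

where $\varepsilon_x^l$ is centered given everything drawn before $\xi^l$. Multiply $\varepsilon_x^l$ by the indicator that $x^l,y^{l+1},J^{l+1}$ have norm at most an integer $R'$. The products are martingale differences with bounded moments. By Step 2, they coincide with $\varepsilon_x^l$ for all $l$ once $R'$ is large enough.

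Apply Fact 4 with large $q$, a union bound over $i<j$, and the Borel-Cantelli lemma. For every $\kappa>0$ and all large $j$ we get

$$\Big\|\sum_{k=i}^{j-1}\beta_k\varepsilon_x^k\Big\|^2\le j^\kappa\beta_i\sum_{k=i}^{j-1}\beta_k\qquad\text{for all }i<j.\tag{15}$$

In particular, $\|x^{l+1}-x^l\|=\tilde O(\beta_l)$. Since $y(\cdot)$ is Lipschitz, (13) and (14) yield

$$\|\bar y^{l+1}-y(x^{l+1})\|\le(1-\mu\alpha_l)\|\bar y^l-y(x^l)\|+\alpha_l\tilde O(l^{-\psi}).$$

Fact 5 gives the bound on $y^l-y(x^l)$.

**Step 4: the Jacobian.** Choose $0<\kappa<\min\{\psi-\psi',1-p\}$, and consider the window $l-l^{p+\kappa}\le k\le l$. In this window, $\|z^k-z(x^l)\|=\tilde O(l^{\kappa-\psi})=o(\delta_l)$. Use (12) with $\rho=\delta_l/2$, together with $\nu_k\le\beta_k$ and the Gaussian tail bound. Each $V^k$ is then within $o(\delta_l)$ of $\partial_{\delta_l}g(z(x^l))$.

For a fixed vector $e$, (14) gives

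$$\bar J^{k+1}e_x-e_y=(I-\alpha_kA^k)(\bar J^ke_x-e_y)-\alpha_kV^ke+\alpha_k\,o(\delta_l)\|e\|.$$

Unroll this identity over the window. The initial term is at most $C\exp(-cl^\kappa)\|e\|$. The weights $\alpha_k\prod_{j=k+1}^l(1-\mu\alpha_j)$ of the other terms sum to at most $1/\mu$. All errors are uniform in $e$, and $\|Z_J^{l+1}\|=o(\delta_l)$, so (11) follows. ∎

*Proof of Theorems 2 and 3.* Work on the event of Lemma 7 for an integer $R$. Put $t_l=\sum_{k<l}\beta_k\asymp l^{1-r}$. Let $X$ interpolate linearly between the points $X_{t_l}=x^l$, and let $d(t)=d^l$ on $[t_l,t_{l+1})$. We have

$$\langle d^l,e_x\rangle-\langle w^l,e\rangle=\langle w_y^l,\ J^{l+1}e_x-e_y\rangle.$$

By Lemma 7, there is $\Lambda$ such that, for every $\psi'\in(0,\psi)$ and all large $l$, the vector $d^l$ is a $2l^{-\psi'}$-hypergradient at each point of the segment $[x^l,x^{l+1}]$.

Split any $[s,t]\subset[T,2T]$ into full steps and at most two partial steps. Then (15) gives $\|X_{s,t}+Y_{s,t}\|^2\le\tilde O(T^{-r/(1-r)})(t-s)$. Since $\psi\le r$, Lemma 6 applies with $\sigma_0=\psi/(1-r)>1$.

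Set $b=(1-r)\sigma$ in Lemma 6, and use $\|y^l-y(x^l)\|=\tilde O(l^{-\psi})$. This proves convergence of $(x^l,y^l)$, together with (ii) and (iii).

For (iv), take $e=(e_x,Dy(x^*)e_x)$ in (11). Then $Dg(z(x^*))e=0$, so $\|J^{l+1}-Dy(x^*)\|\le C(\|x^l-x^*\|+\delta_l)$.

It remains to finish (i). By (12) and upper semicontinuity, $\operatorname{dist}(V^l,\partial g(z(x^*)))\to0$. Since $\mathcal J(x^*)$ is convex, it is invariant under $J\mapsto J-\alpha_l(B+AJ)$ whenever $\alpha_l\le1/L_g$ and $[B,A]\in\partial g(z(x^*))$. Thus (14) gives

$$\operatorname{dist}(\bar J^{l+1},\mathcal J(x^*))\le(1-\mu\alpha_l)\operatorname{dist}(\bar J^l,\mathcal J(x^*))+o(\alpha_l).$$

Hence $\operatorname{dist}(J^l,\mathcal J(x^*))\to0$, and therefore $\operatorname{dist}(d^l,D_f(x^*))\to0$. The averages $Y_{T,2T}/T$ tend to zero, and $D_f(x^*)$ is compact and convex. So $0\in D_f(x^*)$. ∎

### B.4 Proof of Theorem 4

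Auxiliary symbols in this subsection are local to it. Let $\Omega$ be the rotation of $\mathbb R^2$ by a right angle, and let $P$ be the projection onto the disc $\{\|x\|\le3/2\}$. Put $\epsilon_l=\beta_l/\alpha_l$. Sums start from an index after which $\alpha_l<\frac12$.

In both examples the upper oracle is exact. It returns a limit of gradients taken along points where every term in the formula for $F$ is smooth. Such a limit belongs to $\partial F$.

**Lemma 8.** *Let $x^{l+1}=x^l-\beta_l(c\,n^l+\chi^l)$ in $\mathbb R^2$, where $n^l$ is a limit of gradients of $|\|x\|-1|$ at $x^l$ and $\limsup\|\chi^l\|<c$. Then $\|x^l\|\to1$. If $x^l\to x^*$, then*

$$\sum_{l\le N}\beta_l\langle\chi^l,\Omega x^*\rangle=O(1)+o\Big(\sum_{l\le N}\beta_l\|\chi^l\|\Big).\tag{16}$$

*Proof.* For large $l$, the quantity $|\|x^l\|-1|$ changes by at most $2c\beta_l$ in one step. It decreases by a fixed multiple of $\beta_l$ whenever it exceeds $c\beta_l$. Since $\sum\beta_l=\infty$, it tends to zero.

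Near the circle, $n^l$ is radial and does not change the polar angle. If $x^l\to x^*$, the angle converges, and its increments are $-\beta_l(\langle\chi^l,\Omega x^*\rangle+o(\|\chi^l\|))$. Summing them gives (16). ∎

*Proof of (i).* The upper variable is $(x,w)\in\mathbb R^2\times\mathbb R^4$ and the lower variable is $y\in\mathbb R^4$. Let $a_1,\dots,a_4$ be the vectors $(\pm1,0),(0,\pm1)$, and put $k_i(x)=2+\langle a_i,\Omega P(x)\rangle\in[\frac12,\frac72]$. Define

$$G=\tfrac12\|y-w\|^2,\qquad F=c\,\big|\|x\|-1\big|+\sum_{i=1}^4\Big(k_i(x)\,|2y_i-w_i|+1000\,\langle a_i,P(x)\rangle\,|y_i-w_i|\Big),$$

with $c=20000\,\epsilon_0$. Then $f=c|\|x\|-1|+\sum_ik_i(x)|w_i|$ is level-bounded. Start from $J^0=[0,I]$, the exact Jacobian. Both algorithms keep $J^l=J^0$, so they generate the same sequence.

Put $b_i^l=y_i^{l+1}-w_i^l$ and $h_i^l=2y_i^{l+1}-w_i^l=w_i^l+2b_i^l$. Let $s_i^l\in\{\pm1\}$ be the sign of $h_i^l$ used by the oracle. Dropping the index $i$ and writing $k^l=k(x^l)$, the updates read

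$$\begin{aligned}
w^{l+1}&=w^l-\beta_lk^ls^l,\\
b^{l+1}&=(1-\alpha_{l+1})(b^l+\beta_lk^ls^l),\\
h^{l+1}&=h^l+(1-2\alpha_{l+1})\beta_lk^ls^l-2\alpha_{l+1}b^l.
\end{aligned}\tag{17}$$

Fact 5 gives

$$\limsup|b^l|/\epsilon_l\le\limsup k^l.\tag{18}$$

So $|b^l|\le4\epsilon_l$ for large $l$. If then $|w^l|>8\epsilon_l$, the sign $s^l$ is that of $w^l$, and $|w^l|$ decreases by at least $\beta_l/2$. We have $\beta_l=o(\epsilon_l)$ and $\epsilon_l-\epsilon_{l+1}=o(\beta_l)$. It follows that eventually $|w^l|\le9\epsilon_l$ and $|h^l|\le17\epsilon_l$.

The $x$-update has the form of Lemma 8, with

$$\|\chi^l\|\le\sum_i\big(|h_i^l|+1000|b_i^l|\big)\le16068\,\epsilon_l$$

for large $l$. Hence $\|x^l\|\to1$ and all iterates are bounded. For large $l$,

$$\chi^l=\sum_i\big(|h_i^l|\,\Omega^Ta_i+1000\,|b_i^l|\,a_i\big).$$

Suppose that $x^l\to x^*$, and put $t_i=\langle a_i,\Omega x^*\rangle$, so that $k_i^l\to2+t_i$. Since $p\ge2r-1$, the sums $S_N=\sum_{l\le N}\beta_l\epsilon_l$ tend to infinity. The last line of (17) gives

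$$|h^{l+1}|-|h^l|\ge s^l(h^{l+1}-h^l)\ge(1-2\alpha_l)\beta_lk^l-2\alpha_l|b^l|.$$

Multiply by $\epsilon_l$ and sum. The left side stays bounded by summation by parts, because $\epsilon_l$ is nonincreasing and $h^l$ is bounded. Together with (18), this yields

$$\Big(\frac{2+t_i}2-o(1)\Big)S_N\le\sum_{l\le N}\beta_l|b_i^l|\le\big(2+t_i+o(1)\big)S_N.$$

The numbers $t_i$ are $\pm\tau_1,\pm\tau_2$, with $\tau_j\ge0$ and $\tau_1^2+\tau_2^2=1$. Use the lower bound when $t_i>0$ and the upper bound when $t_i<0$, and note that

$$\sum_{j=1}^2\tau_j\Big(\frac{2+\tau_j}2-(2-\tau_j)\Big)=\frac32-\tau_1-\tau_2\ge\frac32-\sqrt2>0.085.$$

Therefore $\sum_{l\le N}\beta_l\langle\chi^l,\Omega x^*\rangle\ge(85-68-o(1))S_N$. The right side of (16) is $o(S_N)$, a contradiction. ∎

*Proof of (ii).* Here $r>\frac12$, $p<r$, and $S_N:=\sum_{l\le N}\beta_l\sqrt{\alpha_l}\to\infty$. Let $x\in\mathbb R^2$, $y=(y_0,y_1)\in\mathbb R\times\mathbb R^2$ and $\eta\sim\mathcal N(0,1)$. Define

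$$G(x,y;\eta)=\tfrac12\|y\|^2-\eta\big(y_0+\langle y_1,\Omega x\rangle\big),\qquad F=\big|\|x\|-1\big|+\langle P(x),\Pi(y)\rangle,$$

and let $g(\cdot;\eta)=\nabla_yG(\cdot;\eta)$. Here $\Pi(y)$ is $\operatorname{sign}(y_0)$ times the projection of $y_1$ onto the disc of radius $2|y_0|$ centered at zero. The map $\Pi$ is semialgebraic and Lipschitz. We have $y(x)=0$ and $f=|\|x\|-1|$.

Start from $y^0=0$ and $J^0=0$. The first row of $J^l$ stays zero. Let $\zeta_l=y_0^{l+1}$, and let $Q_l$ be the lower $2\times2$ block of $J^{l+1}$. Then

$$\zeta_l=(1-\alpha_l)\zeta_{l-1}+\alpha_l\eta^l,\qquad Q_l=Q_{l-1}-\alpha_l(Q_{l-1}-\tilde\eta^l\Omega)\,u^l(u^l)^T.$$

These two processes are independent. The first is centered Gaussian with $\mathbb E\zeta_l^2\sim\alpha_l/2$. Both have the form of the process $Z$ in Lemma 7, so they satisfy (13). For $k\le l$,

$$|\mathbb E\zeta_k\zeta_l|+|\mathbb E\langle Q_k,Q_l\rangle|\le C\alpha_k\prod_{j=k+1}^l(1-\alpha_j).$$

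Since $\beta_l\le\epsilon_k\alpha_l$, the sum of these bounds with weights $\beta_k\beta_l$ is at most $C\sum\beta_k^2<\infty$. For jointly Gaussian variables, the Gaussian interpolation formula gives $|\operatorname{Cov}(|\zeta_k|,|\zeta_l|)|\le|\mathbb E\zeta_k\zeta_l|$. Using this and independence, we see that

$$\sum_{l\le N}\beta_l\operatorname{sign}(\zeta_l)Q_l\qquad\text{and}\qquad\sum_{l\le N}\beta_l\big(|\zeta_l|-\mathbb E|\zeta_l|\big)\tag{19}$$

are bounded in $L^2$. In particular,

$$S_N^{-1}\sum_{l\le N}\beta_l|\zeta_l|\to1/\sqrt\pi\quad\text{in probability}.\tag{20}$$

The $x$-update has the form of Lemma 8, with $c=1$ and $\|\chi^l\|\le C(|\zeta_l|+\|Q_l\|)\to0$. Hence $\|x^l\|\to1$ almost surely. The vector $b_l=y_1^{l+1}-\zeta_l\Omega x^l$ satisfies

$$b_l=(1-\alpha_l)\big(b_{l-1}-\zeta_{l-1}\Omega(x^l-x^{l-1})\big).$$

Fact 5 gives $\|b_l\|=\tilde O(\epsilon_l\sqrt{\alpha_l})=o(\sqrt{\beta_l})$. Thus all iterates are bounded.

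Call $l$ *exceptional* if $|\zeta_l|<\sqrt{\beta_l}$. This event has probability $O(\sqrt{\epsilon_l})\to0$. At every large nonexceptional $l$ we have $\|y_1^{l+1}\|<2|\zeta_l|$, and therefore

$$\chi^l=|\zeta_l|\,\Omega x^l+\operatorname{sign}(\zeta_l)\big(b_l+Q_l^Tx^l\big).\tag{21}$$

Let $T_N=\sum_{l\le N}\beta_l(|\zeta_l|+\|Q_l\|)$, and let $T_N'$ be the part of this sum over exceptional indices. Then $\mathbb ET_N=O(S_N)$, and independence gives $\mathbb ET_N'=o(S_N)$.

On the event that $x^l$ converges to some $x^*$, substitute (21) into (16) and replace $x^l$ by $x^*$. This gives

$$\sum_{l\le N}\beta_l|\zeta_l|\le\Big\|\sum_{l\le N}\beta_l\operatorname{sign}(\zeta_l)Q_l\Big\|+CT_N'+o(T_N)+o(S_N).$$

By (19) and the bounds on $T_N$ and $T_N'$, the right side divided by $S_N$ tends to zero in probability on this event. By (20), the event has probability zero. ∎
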